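# Critical Points of a Simple Neural Network Without Resolution Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Welper (2024) proved that critical points of a shallow ReLU network in one dimension attain the adaptive error bound $n^{-2}\|f''\|_{L_{2/5}}$ on convex or concave parts of the target, provided that the breakpoints already resolve its third and fourth derivatives. We remove this hypothesis for targets whose logarithmic curvature has bounded variation apart from finitely many power factors. The bound then holds at every critical point and every width, up to inflection points and cusps. For polynomials its constant depends only on the degree. Under slightly stronger assumptions, all critical points attain the asymptotic constant of best approximation. For arbitrary monotone curvature we prove a universal bound with $L_{3/4}$ in place of $L_{2/5}$, and show that $3/4$ is optimal. Finally, we find the exact regularity thresholds for uniformly convex targets. A modulus of continuity of $f''$ forces the rate $n^{-2}$ at all critical points if and only if it is Lipschitz, and it forces convergence if and only if it satisfies Osgood's condition.

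## 1 Introduction

We study least squares fitting of a univariate function $f$ by a shallow ReLU network with trainable breakpoints. The loss is not convex, and gradient methods can stop at any of its critical points. We ask how large the error at such a point can be.

**Landscape Analysis** Non-global local minima are common in shallow networks (Safran & Shamir, 2018). In one dimension, Cheridito et al. (2022) classify the critical points for affine targets. In three dimensions, Huang et al. (2026) construct a strongly convex polynomial with uniformly suboptimal local minima of every effective width.

Our starting point is the positive result of Welper (2024, Theorems 3.3 and 3.4). Let $I_1,\dots,I_n$ be consecutive intervals between the breakpoints of a critical point, with union $U$. Write $I_{k+}=I_k\cup I_{k+1}$ and $h_{k+}=|I_{k+}|$. Suppose that for some $1<p,q\le\infty$, a sufficiently small $C_0$ and all $k$,

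$$
\max\Big\{h_{k+}^{\frac12-\frac1p}\|f^{(3)}\|_{L_p(I_{k+})},\ h_{k+}^{1-\frac1q}\|f^{(4)}\|_{L_q(I_{k+})}\Big\}\le C_0\min_{I_{k+}}|f''|. \tag{1}
$$

Then the local norms $\|f''\|_{L_{2/5}(I_k)}$ are comparable, and

$$
\|f_\theta-f\|_{L_2(U)}\lesssim n^{-2}\|f''\|_{L_{2/5}(U)}. \tag{2}
$$

Condition (1) restricts the unknown critical point as well as the target. It also needs four derivatives and fails on intervals that touch an inflection point or a cusp. This suggests two questions.

(Q1) Which properties of the target alone make every critical point good?

(Q2) How much regularity is necessary for this?

**New Contributions**

1. Theorem 3.1 replaces (1) by a weaker, scale invariant condition and gives two-sided bounds with explicit constants. It contains both theorems quoted above.
2. Theorem 3.2, the main result, proves equidistribution and (2) with no condition on the critical point. The curvature may have jumps, zeros and poles. For analytic targets, Corollary 3.3 determines the order of the error on the whole domain.
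3. Theorem 3.4 assumes only monotone curvature. It gives the rate $n^{-2}$ with an absolute constant and identifies $L_{3/4}$ as the weakest $L_p$ quasi-norm for which this is possible.
4. Theorem 3.5 answers (Q2) in terms of moduli of continuity. In particular, for uniformly convex $C^{2,1}$ targets all critical points have the optimal rate. For every $\alpha<1$, a single uniformly convex $C^{2,\alpha}$ target has local minima with any number of distinct active breakpoints and error bounded away from zero.

**Free Knot Splines** Barrow et al. (1978) show that a sufficiently smooth target with $f''>0$ has a unique best approximation if $\log f''$ is concave or the number of knots exceeds a threshold depending on $f$. Chow (1982) extends this to higher orders. The method is a degree argument for the stationarity equations, so we regard optimality of critical points in these two cases as known. Uniqueness fails in general, and we do not use it.

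**Related Equidistribution Results** Graf et al. (2008) analyze stationary, asymptotically optimal scalar quantizers for positive Lipschitz densities. Welper (2026) proves equidistribution in higher dimensions for locally optimal weight densities, with a different loss.

**Notations** We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. The dependence of $C$ is stated where it is used. Moreover $[n]=\{1,\dots,n\}$, $\operatorname{osc}=\sup-\inf$, and $\operatorname{Var}$ is the total variation. For $I=[y,y+h]$ we set $g_I(t)=g(y+ht)$, $t\in[0,1]$.

## 2 Approximation By Piecewise Linear Functions

Define

$$
\mu(I):=\int_I|f''|^{2/5}\,dx=\|f''\|_{L_{2/5}(I)}^{2/5}.
$$

If $f$ is quadratic on $I$, its best affine approximation has squared error $\mu(I)^5/720$. A good partition should therefore give all intervals the same mass $\mu$. Indeed, for sufficiently smooth $f$, Barrow & Smith (1978) prove that the best error with $n$ pieces is asymptotic to

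$$
\frac{1}{\sqrt{720}}\,n^{-2}\|f''\|_{L_{2/5}}. \tag{3}
$$

The corresponding estimate for uniform grids involves $\|f''\|_{L_2}$, which may be much larger or infinite; see DeVore (1998). We use (3) as the benchmark for critical points.

## 3 Main Results

**Setup** Let $D$ be a compact interval, $f\in C(D)$, $\sigma(x)=\max\{x,0\}$ and

$$
f_\theta(x)=c_0+c_1x+\sum_{r=1}^m w_r\sigma(x-b_r),\qquad \ell(\theta)=\tfrac12\|f_\theta-f\|^2_{L_2(D)}.
$$

The map $\theta\mapsto f_\theta\in L_2(D)$ is continuously differentiable. A critical point is a zero of $\nabla\ell$.

**Cleanup** The *breakpoints* are the distinct $b_r$ in the interior of $D$ with $w_r\ne0$. They divide $D$ into closed *cells*. A *run* consists of $n\ge1$ consecutive cells $I_k=[x_{k-1},x_k]$, with lengths $h_k$ and union $U$.

Throughout, $J\subset D$ is a closed interval on which $f$ is convex or concave, with $f'$ locally absolutely continuous in its interior. We fix a pointwise representative $g$ of $|f''|$. For a run in $J$ define

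$$
Q:=\max_{k,l}\frac{\|f''\|_{L_{2/5}(I_k)}}{\|f''\|_{L_{2/5}(I_l)}},\qquad
\mathcal E:=\frac{\sqrt{720}\,n^2\|f_\theta-f\|_{L_2(U)}}{\|f''\|_{L_{2/5}(U)}}.
$$

Equidistribution means $Q\lesssim1$, the bound (2) means $\mathcal E\lesssim1$, and the benchmark (3) is $\mathcal E=1$.

**Equidistribution** If $\log g$ is bounded on $I$, its *defect* is

$$
\eta(I):=\inf_{s\in\mathbb R}\Big\{\operatorname*{osc}_{t\in[0,1]}\big(\log g_I(t)-st\big)+|s|^3\Big\}.
$$

**Theorem 3.1.** *Consider a run in $J$ of any critical point, with $\log g$ bounded on $U$. Let $\eta=\sum_k\eta(I_k)$ and $\delta=\eta+\eta^{1/3}$. Then*

$$
Q\le e^{6\delta},\qquad e^{-7\delta}\le\mathcal E\le e^{7\delta}.
$$

By Lemma B.1, condition (1) bounds $\eta$ even if $C_0$ is not small. Taking $s=0$ also gives $\eta\le\operatorname{Var}_U\log g$ on every grid.

**Approximation** To admit zeros and poles, let $J=[\alpha_-,\alpha_+]$ and

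$$
g(x)=e^{v(x)}\prod_{j=1}^N|x-z_j|^{\beta_j},\qquad \operatorname{Var}_Jv\le V,\quad z_j\in\mathbb C,\quad\beta_j\in\mathbb R. \tag{4}
$$

Let $\gamma_-,\gamma_0,\gamma_+$ be the sums of $|\beta_j|$ over the negative exponents with $\operatorname{Re}z_j\le\alpha_-$, with $\alpha_-<\operatorname{Re}z_j<\alpha_+$, and with $\operatorname{Re}z_j\ge\alpha_+$, respectively. We assume

$$
\gamma_0<1,\qquad \gamma:=\gamma_0+\max\{\gamma_-,\gamma_+\}<2. \tag{5}
$$

For a single pole in $J$ this is automatic, since $g$ is locally integrable in the interior and $f$ is bounded.

**Theorem 3.2.** *Assume (4) and (5). There is a constant $C$, depending only on $V$ and $\beta_1,\dots,\beta_N$, such that every run in $J$ of every critical point satisfies*

$$
Q\le C,\qquad C^{-1}\le\mathcal E\le C .
$$

*If, in addition, $v$ is absolutely continuous and no $z_j$ lies in $(\alpha_-,\alpha_+)$, then $\mathcal E\to1$ along every sequence of such runs with $n\to\infty$ and $\inf|U|>0$.*

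**Corollary 3.3.** *Let $f$ be real analytic near $D$ and not affine. Let $J_1,\dots,J_S$ be its maximal intervals of convexity or concavity. If a critical point has $n_i$ cells contained in $J_i$, then, with constants depending only on $f$ and $D$,*

$$
\|f_\theta-f\|_{L_2(D)}\sim\big(1+\min_i n_i\big)^{-2}.
$$

**Monotone Curvature** The next bound involves no parameter of the target other than quasi-norms of $f''$.

**Theorem 3.4.** *Consider a run in $J$ of any critical point. If $g$ is monotone in the interior of $U$, then*

$$
\begin{aligned}
n^2\|f_\theta-f\|_{L_2(U)}
&\le 3|U|^{1/2}\|f''\|_{L_{1/2}(U)}+10\|f''\|_{L_{5/16}(U)}^{5/8}\|f''\|_{L_{3/4}(U)}^{3/8}\\
&\le13\,|U|^{7/6}\|f''\|_{L_{3/4}(U)}.
\end{aligned}
$$

*For each $0<p<3/4$ and $U=D=[0,1]$, the quotient $n^2\|f_\theta-f\|_{L_2}/\|f''\|_{L_p}$ is unbounded over critical points of targets with positive nondecreasing $f''$.*

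**Regularity Thresholds** Let $D=[0,1]$, and let $\omega$ be continuous, concave and nondecreasing on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal F_\omega$ consist of all $f\in C^2(D)$ with $f''>0$ on $D$ and $|f''(x)-f''(y)|\le C_f\,\omega(|x-y|)$ for some $C_f$. Let $W_n(f)$ be the supremum of $\|f_\theta-f\|_{L_2(D)}$ over critical points with exactly $n$ cells.

**Theorem 3.5.**

1. *$W_n(f)=O(n^{-2})$ for every $f\in\mathcal F_\omega$ if and only if $\omega(t)=O(t)$.*
2. *$W_n(f)\to0$ for every $f\in\mathcal F_\omega$ if and only if $\int_0^1dt/\omega(t)=\infty$.*

*In both cases, failure is witnessed by one target with $\frac12\le f''\le\frac32$ and by local minima of $\ell$ with $n$ cells at width $m=n-1$. In the second case their errors have a positive lower bound valid for all $n$.*

**Discussion** *Examples:* For polynomials, (4) holds with constant $v$ and all $\beta_j=1$, so $C$ depends only on the degree. Both parts of Theorem 3.2 cover $\sqrt{1-x^2}$ and either side of the cusp $1-|x|^{0.1}$ from the experiments of Welper (2024). For $\operatorname{sigmoid}(x/\epsilon)$, the first bound of Theorem 3.4 is uniform in $\epsilon\le1$ on each of the four intervals where $|f''|$ is monotone.

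*Global Minima:* If $J=D$ in Theorem 3.2, the best approximation with $n$ pieces is itself a critical point (Lemma A.2). The second part then says that the ratio of the worst to the best critical error with $n$ cells tends to one.

*Jumps:* Bounded variation does not suffice for $\mathcal E\to1$. Let $f''=1$ on $[0,\frac12]$ and $f''=4$ on $(\frac12,1]$. By Lemma A.2, $\nu$ equal cells on the left and $2\nu$ on the right form a critical point. For every $\nu$ it has $\mathcal E=\frac94\big(\frac{1+4^{2/5}}2\big)^{-5/2}>1$.

*Architecture:* The bounds for runs use only the first assertion of Lemma A.2. They therefore also hold without the term $c_0+c_1x$, for cells to the right of the first active bias. This is the setting of Welper (2024).

*Scope:* As in (2), we count distinct active breakpoints. We make no claim about which critical point training selects, or how it distributes breakpoints among the $J_i$.

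## 4 Proof Idea

1. *Balance:* A critical network is the best affine fit on each cell. Its residuals $L(I)$ and $R(I)$ at the two ends of a cell are weighted integrals of $f''$, and continuity gives $R(I_k)=L(I_{k+1})$. These are the knot equations of Barrow et al. (1978) and Welper (2024, Lemma A.3).
2. *Telescoping:* Up to the defect, $\log(R/L)$ is one fifth of the increment of $\log g$. This is a multiplicative form of Welper's integrating factor $g^{-1/5}$ that remains valid on large cells.
3. *Zeros and Poles:* The balance equations themselves force the cells to become short relative to their distance from a singularity. The squares of these relative lengths are summable, which bounds the total defect.
4. *Monotone Curvature:* The largest possible exponent in one cell is $3/8$ instead of $1/5$. Squaring the residual leads to $L_{3/4}$.
5. *Rough Curvature:* Consecutive lengths can differ by about $h\,\omega(h)$. This resembles the equation $h'=-\omega(h)$, whose solutions reach zero exactly when Osgood's integral converges.

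## 5 Unfavourable Critical Points

This section proves the negative statements in Theorems 3.4 and 3.5. It uses the quantities $L,R,E,\Phi$ and the lemmas of Section A.1.

### 5.1 Local Minima Behind a Barrier

The following argument adapts the method of subsolutions for monotone recurrences; see Angenent (1990).

**Lemma 5.1.** *Let $f\in C^2[0,1]$ with $f''>0$. Let $0=a_0<\dots<a_n<1$, and suppose that $A_k=[a_{k-1},a_k]$ satisfy $R(A_k)\le L(A_{k+1})$ for $k\in[n-1]$. Then $\ell$ has a local minimum of width $n-1$ with $n$ cells and breakpoints $x_k>a_k$.*

*Proof.* Minimize $\Phi$ over the compact set given by $0=x_0\le\dots\le x_n=1$ and $x_k\ge a_k$.

Suppose a minimizer has a maximal group $x_i=\dots=x_j$ with $i<j$. Then $i\ge1$ and $x_i\ge a_j>a_i$. Decreasing $x_i$ slightly is admissible and splits a cell, which lowers $\Phi$. Hence the points are distinct.

Suppose $k\in[n-1]$ is the largest index with $x_k=a_k$. Then $x_{k-1}\ge a_{k-1}$ and $x_{k+1}>a_{k+1}$. The quantity

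$$
L([y,z])=\int_y^z(x-y)\Big(\frac{z-x}{z-y}\Big)^2g(x)\,dx
$$

increases strictly with $z$. Symmetrically, $R([y,z])$ decreases with $y$. Thus

$$
R(I_k)\le R(A_k)\le L(A_{k+1})<L(I_{k+1}),
$$

so $\partial_{x_k}\Phi<0$, a contradiction.

The minimizer is therefore an unconstrained local minimum of $\Phi$, and Lemma A.2 realizes it by a network. Nearby parameters have nearby breakpoints, and their squared error is at least the value of $\Phi$ at those breakpoints. $\square$

### 5.2 Rough Curvature

Choose $\phi\in C_c^\infty(0,1)$ with

$$
\int_0^1t(1-t)^2\phi\,dt=0,\qquad\int_0^1t^2(1-t)\phi\,dt=-\tfrac1{12},
$$

and $0<c\le\frac12$ with $c\|\phi\|_\infty\le\frac12$. A *chain* is a sequence of adjacent intervals $A_i$, with lengths $l_i$, on which

$$
l_{i+1}=l_i\sqrt{1-c\,\omega(l_i)},\qquad g_{A_i}=1+c\,\omega(l_i)\phi .
$$

Then $L(A_i)=l_i^2/12$ and $R(A_i)=l_{i+1}^2/12$, so a chain is balanced. The lengths decrease to zero and satisfy $l_{i+1}\ge l_i/2$. Since $l_i-l_{i+1}\ge\frac c2l_i\omega(l_i)$, we have

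$$
\sum_{i=1}^jl_i\le\frac2c\int_{l_{j+1}}^{l_1}\frac{dt}{\omega(t)}. \tag{6}
$$

Suppose $g$ has this form on non-overlapping chains and equals one elsewhere. Then $\frac12\le g\le\frac32$. For $x,y\in A_i$, concavity of $\omega$ gives

$$
|g(x)-g(y)|\le c\|\phi'\|_\infty\frac{\omega(l_i)}{l_i}|x-y|\le c\|\phi'\|_\infty\,\omega(|x-y|).
$$

As $g=1$ at the endpoints of each $A_i$, twice this bound holds for all $x,y$. So $f''=g$ defines a target in $\mathcal F_\omega$. By (7), every interval has $E(I)^2\ge|I|^5/2880$.

*Proof of necessity in Theorem 3.5(2).* Let $\int_0^1dt/\omega<\infty$. For small $l_1$, (6) shows that an infinite chain starting at zero has total length less than one. Apply Lemma 5.1 to its first $n$ intervals. The resulting local minimum has a first cell longer than $l_1$. Its squared error is therefore at least $l_1^5/2880$, for every $n$. $\square$

*Proof of necessity in Theorem 3.5(1).* If $\omega(t)\ne O(t)$, concavity gives $t/\omega(t)\downarrow0$ as $t\downarrow0$. Set $g=1$ outside $(\frac12,\frac34)$ and $\epsilon_0=\frac14$. At stage $j\ge1$ we choose $\epsilon_j$ and define $g$ on $[\frac12+\epsilon_j,\frac12+\epsilon_{j-1}]$.

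Put $M=j/\epsilon_{j-1}$ and $\epsilon_j=1/\nu$ for a large integer $\nu$. Start a chain at $\frac12+\epsilon_j$ with $l_1=2\epsilon_j$. Stop it just before the first length $l_*\le\epsilon_j/M$. Then $l_*\ge\epsilon_j/(2M)$, and by (6) its total length is at most

$$
\frac2c\log(4M)\frac{2\epsilon_j}{\omega(2\epsilon_j)}.
$$

Choose $\nu$ so large that the chain ends before $\frac12+\epsilon_{j-1}/2$. Set $g=1$ from its end to $\frac12+\epsilon_{j-1}$. Since $\epsilon_j\to0$, this defines one target in $\mathcal F_\omega$.

For each $j$, list the following intervals from left to right:

- $\nu$ equal intervals covering $[0,\frac12]$;
- the interval $A=[\frac12,\frac12+\epsilon_j]$;
- the chain of stage $j$;
- $\lfloor j\nu/2\rfloor$ intervals of length $l_*$, which fit into the following region where $g=1$.

We have $L(A)\ge\epsilon_j^2/24\ge(\epsilon_j/2)^2/12$ and $R(A)\le\epsilon_j^2/8\le(2\epsilon_j)^2/12$. All other junctions are balanced. Lemma 5.1 gives a local minimum with $n\ge j\nu/2$ cells and $x_\nu>\frac12$. By Jensen's inequality,

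$$
\|f_\theta-f\|_{L_2(D)}^2\ge\frac1{2880}\sum_{k=1}^{\nu}h_k^5\gtrsim\nu^{-4}\gtrsim j^4n^{-4},
$$

with absolute constants. Hence $n^2W_n(f)$ is unbounded. $\square$

### 5.3 Monotone Curvature

*Proof of sharpness in Theorem 3.4.* Let $p<3/4$. The function $K(\rho)$ of Lemma A.4 satisfies $\log K(\rho)/\log\rho\to8/3$ as $\rho\downarrow1$. Fix $\rho>1$ such that $K=K(\rho)$ satisfies $K^p<\rho^2$, and set $q=\sqrt{\rho/K}$. Concatenate:

- $n_0$ cells of length one with $g=1$;
- for $i\in[M]$, a cell of length $c_*q^{i-1}$ on which $g$ jumps from $K^{i-1}$ to $K^i$ at relative position $\rho/(1+\rho)$;
- $\lceil n_0(K^pq)^{-M}\rceil$ cells of length $q^M$ with $g=K^M$.

Choose $c_*$ so that the first middle cell has $L=1/12$. By Lemma A.4, the $i$-th middle cell has $L=\rho^{i-1}/12$ and $R=\rho^i/12$. The partition is thus balanced and defines a critical point on its union $D$.

For fixed $M$ and $n_0\to\infty$,

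$$
\frac{|D|}{n_0}\to1+K^{-pM},\qquad\frac1{n_0}\int_Dg^p\to2,\qquad
\liminf\frac{\|f_\theta-f\|_{L_2(D)}^2}{n_0}\ge\frac1{720}\Big(\frac{\rho^2}{K^p}\Big)^M .
$$

Since $n\ge n_0$, for large $n_0$ we obtain

$$
\frac{n^2\|f_\theta-f\|_{L_2(D)}}{|D|^{5/2-1/p}\|f''\|_{L_p(D)}}\gtrsim\Big(\frac{\rho^2}{K^p}\Big)^{M/2},
$$

with a constant depending only on $p$. The left side is unchanged when $D$ is rescaled to $[0,1]$. Let $M\to\infty$. $\square$

# A Proof of the Main Results

Replacing $f$ by $-f$ if necessary, we assume that $f$ is convex on $J$.

## A.1 Critical Points

For $I\subset J$ of length $h$, let $\Pi_If$ be the best affine approximation in $L_2(I)$. Set $E(I)=\|f-\Pi_If\|_{L_2(I)}$ and

$$
L(I)=h^2\int_0^1t(1-t)^2g_I\,dt,\qquad R(I)=h^2\int_0^1t^2(1-t)g_I\,dt .
$$

**Lemma A.1.** *The values of $f-\Pi_If$ at the left and right ends of $I$ are $L(I)$ and $R(I)$. Moreover,*

$$
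E(I)^2=h^5\int_0^1\!\!\int_0^1\mathcal K(s,t)g_I(s)g_I(t)\,ds\,dt\le\tfrac12hL(I)R(I), \tag{7}
$$

*where $\mathcal K$ is continuous, positive on $(0,1)^2$, and has integral $1/720$.*

*Proof.* By scaling, let $I=[0,1]$. Then $f$ equals its chord minus $\int\Gamma(\cdot,s)g(s)\,ds$, where $\Gamma(x,s)=\min\{x,s\}(1-\max\{x,s\})$. This follows from the same formula on $[\epsilon,1-\epsilon]$ by monotone convergence. Taking $x=\frac12$ shows $\int s(1-s)g<\infty$. As $\Gamma(x,s)\le s(1-s)$, we may project under the integral.

The functions $-\Gamma(\cdot,s)$ and $\sigma(\cdot-s)$ differ by an affine function. Their common residual is

$$
\kappa_s(x)=\sigma(x-s)+s(1-s)^2-(1-s)^2(1+2s)x,
$$

as one checks by integrating against $1$ and $x$. Its endpoint values are $s(1-s)^2$ and $s^2(1-s)$. For $s\le t$,

$$
\mathcal K(s,t):=\langle\kappa_s,\kappa_t\rangle=\int_t^1\kappa_s(x)(x-t)\,dx=\tfrac16s^2(1-t)^2(3t-s-2st).
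$$

The last factor lies between $2t(1-s)$ and $3t(1-s)$. This gives positivity and $\mathcal K(s,t)\le\frac12s^2(1-s)\,t(1-t)^2$. The inequality extends to $s>t$ by symmetry of $\mathcal K$, since then $t(1-s)\le s(1-t)$. The case $f=x^2/2$ gives the integral $1/720$. $\square$

The two endpoint formulas and the identity in (7) also hold for arbitrary $f\in C^2(I)$, with the signed $f''$ in place of $g$.

For a partition of $D$, let $\Phi=\sum_kE(I_k)^2$. It extends continuously to partitions with coinciding points.

**Lemma A.2.** *At a critical point, $f_\theta=\Pi_If$ on every cell. Every run in $J$ is balanced:*

$$
R(I_k)=L(I_{k+1}),\qquad k\in[n-1]. \tag{8}
$$

*If $f$ is strictly convex on $J=D$, every balanced partition into $n$ cells comes from a critical point of width $n-1$. In that case splitting a cell strictly lowers $\Phi$, and $\partial_{x_k}\Phi=R(I_k)^2-L(I_{k+1})^2$. In particular, a global minimizer of $\Phi$ has $n$ cells and is balanced.*

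*Proof.* At a critical point the residual is orthogonal to $1$ and $x$, and to $\sigma(x-b_r)$ and $\mathbf 1_{x>b_r}$ for every breakpoint. These span all functions that are affine on each cell. Hence $f_\theta=\Pi_If$, and continuity gives (8).

Conversely, (8) makes the cellwise projection continuous. The slope of $\Pi_If$ is the average of $f'$ with weight $6t(1-t)$, so it increases strictly from cell to cell. The projection is therefore a network with $n-1$ nonzero weights $w_r$. All its parameter derivatives are affine on each cell, so it is critical.

The same strict increase shows that the two parts of a split cell have different best fits, so splitting lowers $\Phi$. Finally, the derivative of $\int_y^z(f-\Pi_{[y,z]}f)^2$ in $y$ or $z$ consists of the boundary term alone, by orthogonality. $\square$

For a run we write $e_0=L(I_1)$ and $e_k=R(I_k)$, so that $L(I_k)=e_{k-1}$.

**Lemma A.3.** *Suppose $L(I)>0$.*

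1. *Multiplying $g$ by $e^v$ changes $\log(R(I)/L(I))$ by at most $\operatorname{osc}_Iv$.*
2. *If $g$ is nondecreasing, then $R(I)\ge L(I)$. If it is nonincreasing, then $R(I)\le L(I)$.*
3. *If $\log g$ is bounded on $I=[y,z]$, then $\operatorname{osc}_I\log g\le\eta(I)+\eta(I)^{1/3}$ and*

$$
\Big|\log\frac{R(I)}{L(I)}-\frac15\log\frac{g(z)}{g(y)}\Big|\le\frac65\eta(I).
$$

*Proof.* The first claim holds because the weights are nonnegative. The second follows from $R-L=h^2\int t(1-t)(2t-1)g_I\,dt$ by pairing $t$ with $1-t$.

For the third, set

$$
\psi(s)=\log\int_0^1t^2(1-t)e^{st}dt-\log\int_0^1t(1-t)^2e^{st}dt .
$$

This function is odd, and $\psi'(0)=\frac35-\frac25=\frac15$. Its third derivative is a difference of third central moments of two probability measures on $[0,1]$. Thus $|\psi'''|\le2$ and $|\psi(s)-s/5|\le|s|^3/3$.

Write $\log g_I(t)=st+r(t)$. Both $|\log(R/L)-\psi(s)|$ and $|\log(g(z)/g(y))-s|$ are at most $\operatorname{osc}r$. Also $\operatorname{osc}_I\log g\le\operatorname{osc}r+|s|$. Letting $s$ approach the infimum in $\eta(I)$ proves both estimates. $\square$

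**Lemma A.4.** *If $0<\inf_Ig\le\sup_Ig<\infty$, then*

$$
\frac{R(I)}{L(I)}\le\Big(\frac{\sup_Ig}{\inf_Ig}\Big)^{3/8}.
$$

*For $\rho>1$ let $K(\rho)=\rho^3\frac{\rho+2}{2\rho+1}$. If $g_I$ is the step function that jumps from $1$ to $K(\rho)$ at $\tau=\rho/(1+\rho)$, then $R(I)/L(I)=\rho$.*

*Proof.* The identity $R/L=\rho$ is equivalent to

$$
\int_0^\tau t(1-t)(\tau-t)g_I\,dt=\int_\tau^1t(1-t)(t-\tau)g_I\,dt .
$$

Without $g_I$, the two integrals equal $\tau^3(2-\tau)/12$ and $(1-\tau)^3(1+\tau)/12$, with quotient $K(\rho)$. This proves the second claim. It also shows that $R/L=\rho>1$ forces $\sup g/\inf g\ge K(\rho)$. Finally $K(\rho)\ge\rho^{8/3}$, because with $y=\rho^{1/3}$,

$$
y(y^3+2)-(2y^3+1)=(y-1)^3(y+1)\ge0.\qquad\square
$$

## A.2 Equidistribution

*Proof of Theorem 3.1.* Put $Z_k=\log(12e_k)-\frac15\log g(x_k)$. By Lemma A.3 and telescoping, $|Z_k-Z_l|\le\frac65\eta$. On every cell $\operatorname{osc}\log g\le\delta$, so

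$$
\Big|\log\frac{12e_k}{h_k^2g(x_k)}\Big|\le\delta,\qquad
\Big|\log\frac{\mu(I_k)}{h_kg(x_k)^{2/5}}\Big|\le\frac25\delta .
$$

It follows that $|\log\mu(I_k)-Z_k/2|\le\frac9{10}\delta$, and hence

$$
\Big|\log\frac{\mu(I_k)}{\mu(I_l)}\Big|\le\frac35\eta+\frac95\delta\le\frac{12}5\delta .
$$

This gives $Q\le e^{6\delta}$.

By (7), both $\sqrt{720}\,E(I_k)$ and $\mu(I_k)^{5/2}$ lie between $h_k^{5/2}\inf_{I_k}g$ and $h_k^{5/2}\sup_{I_k}g$. Thus $\sqrt{720}\,E(I_k)$ is within a factor $e^{7\delta}$ of $(\mu(U)/n)^{5/2}$. Summing the squares gives the bounds on $\mathcal E$. $\square$

## A.3 Zeros and Poles

Assume (4) and (5). Constants depend only on $V$ and the exponents. After rescaling $x$ and $f$, we have $J=[0,1]$ and $|v|\le V$. Adding a factor with exponent zero if necessary, we have $N\ge1$. For $I\subset J$ of length $h$, define

$$
d_j(I)=\max_{x\in I}|x-z_j|\ge h/2,\qquad G(I)=\prod_jd_j(I)^{\beta_j}.
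$$

**Lemma A.5.** *$L(I)\sim R(I)\sim h^2G(I)$ and $E(I)\sim\mu(I)^{5/2}\sim h^{5/2}G(I)$.*

*Proof.* Let $t_j\in[0,1]$ be the coordinate of the point of $I$ nearest to $z_j$. If $x\in I$ has coordinate $t$, then $|x-z_j|\ge\max\{\operatorname{dist}(z_j,I),h|t-t_j|\}$. Since $d_j(I)\le\operatorname{dist}(z_j,I)+h$,

$$
\tfrac12|t-t_j|\le\frac{|x-z_j|}{d_j(I)}\le1. \tag{9}
$$

The points of $[\frac14,\frac34]$ at distance at least $1/(8N)$ from all $t_j$ form a set of measure at least $\frac14$. There $g_I\gtrsim G(I)$. Together with (7), this proves all lower bounds.

For the upper bounds, (9) gives $g_I(t)\lesssim G(I)\prod_{\beta_j<0}|t-t_j|^{\beta_j}$. The indices counted in $\gamma_-$ have $t_j=0$, and those counted in $\gamma_+$ have $t_j=1$. On each half of $[0,1]$, both $t(1-t)g_I/G(I)$ and $(g_I/G(I))^{2/5}$ are therefore bounded by a constant times a product $\prod_i|t-\tau_i|^{-a_i}$, with $a_i\ge0$ and

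$$
A:=\sum_ia_i\le\max\{\gamma_0,\ \gamma-1,\ \tfrac25\gamma\}<1.
$$

By Hölder's inequality such a product has integral at most $2/(1-A)$. This bounds $L$, $R$ and $\mu$, and (7) then bounds $E$. $\square$

**Lemma A.6.** *In every run, $h_k\sim h_{k+1}$ and $\mu(I_k)\sim\mu(I_{k+1})$.*

*Proof.* For $I'\subset I\subset J$ we have $d_j(I)\le d_j(I')+|I|$, so

$$
1\le d_j(I)/d_j(I')\le3|I|/|I'| .
$$

One endpoint of $J$ has distance at least $\frac12$ from some point of $I'$. If $\operatorname{Re}z_j$ lies at or beyond that endpoint, the quotient is at most $3$. Hence

$$
G(I')\lesssim(|I|/|I'|)^\gamma G(I),
$$

and $G(I')\sim G(I)$ whenever $|I'|\sim|I|$.

Let $I=I_k\cup I_{k+1}$, with shorter cell $I'$ and longer cell $I''$. By (8) and Lemma A.5,

$$
|I|^2G(I)\sim|I''|^2G(I'')\sim|I'|^2G(I')\lesssim(|I'|/|I|)^{2-\gamma}|I|^2G(I).
$$

Since $\gamma<2$, the lengths are comparable. So are the values of $G$, and therefore those of $\mu$. $\square$

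Repeated use of Lemma A.6 would lose a constant factor per cell. The next proof uses it for the masses only $O(N)$ times. The subdivision by nearest roots is a standard device for polynomial weights; see Dendrinos & Wright (2010).

*Proof of Theorem 3.2.*

1. *Subdivision.* Let $y_j$ be the point of $J$ nearest to $z_j$. Cut $J$ at these points and at the midpoints between consecutive ones. At most $4N$ cells contain a cut point. The other cells form at most $2N$ subruns, each inside one piece. By Lemma A.6, it suffices to prove $Q\lesssim1$ on each subrun with its first cell removed.

   Each piece has an endpoint $y\in\{y_j\}$ that is nearest among the $y_j$ to all its points. After a reflection, the piece lies to the right of $y$. Set $\xi=x-y$, and relabel the nodes of the subrun as $0<\xi_0<\xi_1<\cdots$.

2. *Normal form.* Put $r_j=|z_j-y|$. On the piece, $|x-z_j|\ge|x-y_j|\ge\xi$ and $r_j\le\xi+|x-z_j|$. Thus

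   $$
   \frac13\le\frac{|x-z_j|}{\xi+r_j}\le1. \tag{10}
   $$

   The square of this quotient has the form $1-c_j\xi/(\xi+r_j)^2$ with a constant $c_j\ge0$. It is monotone on either side of $\xi=r_j$, so the logarithm of the quotient has variation at most $2\log3$.

   If $r_j\ge\frac12$, then $\log(\xi+r_j)$ has variation at most $\log3$. This covers all $z_j$ whose real part lies at or beyond the endpoint of $J$ farther from $y$. Absorbing these terms into $v$ gives

   $$
   g=e^{\tilde v}\frac{g_+}{g_-},\qquad
   g_\pm(\xi)=\prod_{\pm\beta_j>0,\ r_j<1/2}(\xi+r_j)^{|\beta_j|},\qquad\operatorname{Var}\tilde v\lesssim1 .
   $$

   Both $g_\pm$ are nondecreasing, and the exponents in $g_-$ sum to at most $\gamma$.

3. *Resolution from balance.* Parts 1 and 2 of Lemma A.3 give

   $$
   \frac{e_k}{e_{k-1}}\le\exp\big(\operatorname{osc}_{I_k}\tilde v\big)\frac{g_+(\xi_k)}{g_+(\xi_{k-1})}.
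   $$

   Hence $e_k/g_+(\xi_k)\lesssim e_1/g_+(\xi_1)$. By (10) and Lemma A.5, $e_k\sim h_k^2g(x_k)$. Since $h_1\le\xi_1$, we conclude that

   $$
   h_k^2\lesssim h_1^2\frac{g_-(\xi_k)}{g_-(\xi_1)}\le\xi_1^2\Big(\frac{\xi_k}{\xi_1}\Big)^\gamma .
   $$

   For $k\ge2$, Lemma A.6 gives $h_k\lesssim h_{k-1}\le\xi_{k-1}$. So $q_k:=h_k/\xi_{k-1}\lesssim1$ and $\xi_k\sim\xi_{k-1}$. Therefore

   $$
   \sum_{k\ge2}q_k^2\lesssim\sum_{k\ge2}\Big(\frac{\xi_1}{\xi_k}\Big)^{1-\frac\gamma2}\frac{h_k}{\xi_k}
   \le\int_{\xi_1}^\infty\Big(\frac{\xi_1}{\xi}\Big)^{1-\frac\gamma2}\frac{d\xi}\xi=\frac2{2-\gamma}.
   $$

4. *Total defect.* The function $u_0=\log(g_+/g_-)$ satisfies $|u_0'|\lesssim\xi^{-1}$ and $|u_0''|\lesssim\xi^{-2}$. The choice $s=h_ku_0'(\xi_{k-1})$ yields

   $$
   \eta(I_k)\lesssim\operatorname{osc}_{I_k}\tilde v+q_k^2+q_k^3,\qquad k\ge2 .
   $$

   These defects have bounded sum. Theorem 3.1 and Step 1 give $Q\lesssim1$ on the original run. By Lemma A.5, $\sum_kE(I_k)^2\sim n(\mu(U)/n)^5$, which is $\mathcal E\sim1$.

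5. *Sharp constant.* Consider a sequence as in the second assertion. The measure $\mu$ is finite, has no atoms and has full support in $J$. Thus $\inf\mu(U)>0$, and $\mu(I_k)\lesssim\mu(J)/n$ implies $\max_kh_k\to0$.

   Fix a small $\epsilon>0$ and consider the subrun of cells inside $[\epsilon,1-\epsilon]$. On this interval $u=\log g$ is absolutely continuous. With $s_k=u(x_k)-u(x_{k-1})$, the subrun has total defect at most

   $$
   \sum_k\int_{I_k}|u'-s_k/h_k|\,dx+\max_k|s_k|^2\int_\epsilon^{1-\epsilon}|u'|\,dx .
   $$

   This tends to zero, because cell averages of an $L_1$ function converge to it as the mesh size vanishes. By Theorem 3.1, $\mathcal E\to1$ for the subrun.

   The omitted cells eventually lie within $2\epsilon$ of the endpoints of $J$. They carry at most a fraction $\vartheta(\epsilon)$ of $\mu(U)$, where $\vartheta(\epsilon)\to0$ as $\epsilon\to0$. By $Q\lesssim1$ and Lemma A.5, they also account for a fraction $O(\vartheta(\epsilon))$ of the cells and of the squared error. For the full run this gives $\limsup|\mathcal E-1|\lesssim\vartheta(\epsilon)$. Let $\epsilon\to0$. $\square$

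*Proof of Corollary 3.3.* Factoring out the real zeros puts $|f''|$ in the form (4) on all of $D$, with no negative exponents.

The cells divide $J_i$ into at most $n_i+2$ intervals, on each of which $f_\theta$ is affine. Lemma A.5 and Jensen's inequality give the lower bound.

If some $n_i=0$, the upper bound follows from $\|f-f_\theta\|_{L_2(D)}\le\|f\|_{L_2(D)}$. Otherwise Theorem 3.2 bounds the error on all cells contained in some $J_i$. Any remaining cell $I$, of length $h$, has exactly one sign change of $f''$, at coordinate $\tau$ say. Its two neighbours lie in the adjacent intervals $J_i$. With signed $L$ and $R$, (9) gives

$$
|(1-\tau)R(I)-\tau L(I)|=h^2\int_0^1t(1-t)|t-\tau|\,g_I\,dt\gtrsim h^2G(I).
$$

By continuity of the residual and Lemma A.5, one neighbour $I'$ satisfies $|I'|^2G(I')\gtrsim h^2G(I)$. If $|I'|\le h$, then $G(I')\le G(I\cup I')\lesssim G(I)$. So $|I'|\gtrsim h$ in every case. Since $g\lesssim G(I)$ on $I$,

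$$
E(I)\lesssim h^{5/2}G(I)\lesssim|I'|^{5/2}G(I')\sim E(I').
$$

Each neighbour is used at most twice, which completes the upper bound. $\square$

## A.4 Monotone Curvature

*Proof of the bounds in Theorem 3.4.* By reflection, let $g$ be nondecreasing. If $g=0$ almost everywhere on $I_1$, then (8) propagates this to all cells and the error vanishes. Otherwise all $e_k$ are positive, and $0<g(x_k)<\infty$ for $k\in[n-1]$. Set

$$
A=\int_Ug^{1/2},\qquad B=\int_Ug^{5/16},\qquad\lambda_k=e_k\,g(x_k)^{-3/8}\quad(k\in[n-1]).
$$

A nondecreasing $\varphi\ge0$ on $[0,1]$ satisfies $(1-t)\varphi(t)\le\int\varphi$, and so $\int(1-t)\varphi^2\le(\int\varphi)^2$. Apply this to $g_{I_k}^{1/2}$ and $g_{I_k}^{5/16}$. Using $g\le g(x_k)^{3/8}g^{5/8}$ on $I_k$, we obtain

$$
\sqrt{e_k}\le\int_{I_k}g^{1/2},\qquad\sqrt{\lambda_k}\le\int_{I_k}g^{5/16}.
$$

The $e_k$ are nondecreasing by Lemma A.3, and the $\lambda_k$ are nonincreasing by Lemma A.4. Summing over later and earlier cells, respectively, gives

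$$
e_k\le\frac{A^2}{(n-k+1)^2},\qquad\lambda_k\le\frac{B^2}{k^2}.
$$

For $k\le n/2+1$, (7) now yields $E(I_k)^2\le\frac12h_ke_k^2\le8h_kA^4n^{-4}$.

For $k>n/2+1$, put $\varphi=g_{I_k}/g(x_{k-1})\ge1$ and $\Lambda=12\int t(1-t)^2\varphi\,dt\ge1$. By monotonicity,

$$
\Lambda\ge12\varphi(t)\int_t^1s(1-s)^2ds=\varphi(t)(1-t)^3(1+3t)\ge\varphi(t)(1-t)^4 .
$$

Hence $\int t^2(1-t)\varphi\le\Lambda^{1/4}\int\varphi^{3/4}\le\Lambda\int\varphi^{3/4}$. This means $e_k/e_{k-1}\le12\int\varphi^{3/4}$, and (7) gives

$$
E(I_k)^2\le\tfrac12h_ke_{k-1}e_k\le6\lambda_{k-1}^2\int_{I_k}g^{3/4}\le96B^4n^{-4}\int_{I_k}g^{3/4}.
$$

Altogether,

$$
n^4\|f_\theta-f\|_{L_2(U)}^2\le8|U|A^4+96B^4\int_Ug^{3/4}.
$$

Taking square roots gives the first bound, and Hölder's inequality gives the second. $\square$

## A.5 Regularity Thresholds

*Proof of sufficiency in Theorem 3.5.* If $\omega(t)=O(t)$, then $\log f''$ has bounded variation and Theorem 3.1 applies.

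Now let $\int_0^1dt/\omega=\infty$. Constants may depend on $f$. By (8) and the mean value theorem, $h_k^2g(\zeta)=h_{k+1}^2g(\zeta')$ for some $\zeta\in I_k$ and $\zeta'\in I_{k+1}$. Thus $h_k\sim h_{k+1}$. With $h=\min\{h_k,h_{k+1}\}$, concavity of $\omega$ gives

$$
|h_{k+1}-h_k|\lesssim h\,\omega(h_k+h_{k+1})\lesssim h\,\omega(h),
\qquad\text{so}\qquad
\Big|\int_{h_k}^{h_{k+1}}\frac{dt}{\omega(t)}\Big|\lesssim h_k .
$$

Sum over the cells between a shortest and a longest one. The shortest has length at most $1/n$, so

$$
\int_{1/n}^{\max_kh_k}\frac{dt}{\omega(t)}\lesssim1 .
$$

Divergence of the integral at zero forces $\max_kh_k\to0$, uniformly over critical points with $n$ cells. By (7), the error is at most $\|f''\|_\infty\max_kh_k^2$. $\square$

# B Technical Supplements

## B.1 The Resolution Condition Bounds the Defect

**Lemma B.1.** *Suppose (1) holds on a run, with an arbitrary constant $C_0$. Then either $f$ is affine on $U$, or*

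$$
\sum_k\eta(I_k)\le2|D|\big(C_0+C_0^2+C_0^3|D|^{1/2}\big).
$$

*Proof.* Let $m_k=\min_{I_{k+}}|f''|$. If some $m_k=0$, then (1) forces $f''=0$ on $I_{k+}$, and by overlap on all of $U$.

Otherwise $f''$ has one sign, and Hölder's inequality turns (1) into

$$
\operatorname{osc}_{I_k}g\le C_0h_{k+}^{1/2}m_k,\qquad\|g''\|_{L_1(I_k)}\le C_0m_k .
$$

Let $\lambda(t)\ge m_k$ be the chord of $g_{I_k}$. Then $|g_{I_k}-\lambda|\le C_0h_km_k$, so $|\log g_{I_k}-\log\lambda|\le C_0h_k$. Moreover $|(\log\lambda)'|\le C_0h_{k+}^{1/2}$ and $|(\log\lambda)''|\le C_0^2h_{k+}$. The choice $s=(\log\lambda)'(0)$ gives

$$
\eta(I_k)\le2C_0h_k+C_0^2h_{k+}+C_0^3h_{k+}^{3/2}.
$$

Summing, with $\sum_kh_{k+}\le2|D|$, proves the claim. $\square$
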